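# On the Confirmation of Credit Risk Convergence in Finite-State Loan Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lautier, Pozdnyakov, and Yan date the convergence of two risk bands by two consecutive months in which their default hazards cannot be told apart. We ask how many months of exact agreement guarantee agreement thereafter, when each band follows a time-homogeneous Markov chain with at most $d$ hidden credit states. If default and prepayment hazards are both compared, the answer is $2d-1$. If only default hazards are compared, it is $d^2-O(d^{3/2})$. This bound holds even when all hazards are arbitrarily close to prescribed levels and all migration probabilities are positive. For bands that share one migration matrix, the answer is still of order $d^2$, and a run of that order can be followed by a permanent gap. These are worst-case results. We do not know whether they hold for nearly diagonal migration matrices.

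## 1. Introduction

An analyst who plots the monthly default rates of surviving subprime and prime loans will often see the two curves meet. If they stay together for another month, it is tempting to conclude that the two groups have become the same credit. A cautious colleague might ask for six months, or twelve. How long a run settles the matter?

The question comes from Lautier, Pozdnyakov, and Yan (2022), hereafter LPY. They estimate the cause-specific hazard (CSH) rate for default in securitized automobile loans, with prepayment as a competing risk. Their main criterion for *credit risk convergence* is that two bands' confidence intervals overlap in two consecutive months. They then compute refinancing savings over the rest of the contract, which treats the agreement as lasting.

Their own estimates invite a closer look at this step. In the 2017 sample, deep subprime meets subprime at age 36 and subprime meets near-prime at age 23. Yet deep subprime meets near-prime only at age 50. The three ages cannot all mark the start of a permanent equality.

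Sampling error is one explanation, and more loans would cure it. We study an obstacle that more loans would not cure. We suppose the hazards are known exactly and that each band is generated by a time-homogeneous Markov chain with at most $d$ hidden states. Some restriction of this kind is needed, because an unrestricted hazard carries no information from one month to the next.

We make two contributions. The first is the length of the required run, with its sharp leading constant. A run of $2d-1$ months suffices when both CSH rates are compared. Hence $4d-2$ numbers determine a band's entire lifetime distribution, and one might expect a run of order $d$ to suffice for default alone. It does not. The required run is $d^2-O(d^{3/2})$ months. For bands with $d$ and $d'$ states, it is asymptotic to the product $dd'$, as against $d+d'-1$ when prepayment is also compared.

The second contribution shows that the eventual separation can be large. We construct two bands with a common migration matrix whose default hazards are identical for a quadratic number of months. Over that period, their prepayment hazards are as close as we please. The default hazards then tend to different limits, and the limiting gap does not vanish as the run lengthens.

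Markov models of credit go back to Cyert, Davidson, and Thompson (1962) and Jarrow, Lando, and Turnbull (1997). Deng, Quigley, and Van Order (2000) use hidden borrower types with competing default and prepayment. Vaupel and Yashin (1985) show how such heterogeneity distorts population hazards. Our bands are discrete phase-type competing risks models. For identification and fitting of phase-type models, see Lindqvist (2023), Radulescu et al. (2023), and Qiao et al. (2026). Those studies work with the full lifetime distribution, whereas we ask what a single CSH rate determines.

The closest earlier results are the finite tests for equivalence of hidden Markov chains and probabilistic automata (Blackwell and Koopmans, 1957; Paz, 1971) and the linear bound for periodic sequences (Fine and Wilf, 1965). Our upper bounds adapt these arguments, along with the standard closure of linear recurrences under products (Everest et al., 2003). Our examples borrow three classical devices: cycles of coprime lengths (e.g., Chrobak, 1986), the graph of Wielandt (1950), and the stochastic embedding of Turakainen (1969). To our knowledge, the quadratic lower bounds are new, as is the identity (5) that yields the sharp constant.

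## 2. Model

### 2.1 Defining Risk Bands

Let $X\in\{1,2,\ldots\}$ be the age at which a loan ends. Let $Z=1$ denote default and $Z=2$ prepayment. A *band with $d$ states* consists of a probability row vector $\mu$, a nonnegative $d\times d$ matrix $Q$, and nonnegative column vectors $r,s$ such that

$$Q\mathbf 1+r+s=\mathbf 1 .$$

A loan's hidden state at age 1 has distribution $\mu$. Each month, a loan in state $k$ defaults with probability $r_k$, prepays with probability $s_k$, or continues in state $l$ with probability $Q_{kl}$. We assume that $\Pr(X\ge x)=\mu Q^{x-1}\mathbf 1$ is positive for all $x$. The CSH rates $\lambda^{0i}(x)=\Pr(X=x,Z=i\mid X\ge x)$ are

$$
\lambda^{01}(x)=\frac{\mu Q^{x-1}r}{\mu Q^{x-1}\mathbf 1},\qquad
\lambda^{02}(x)=\frac{\mu Q^{x-1}s}{\mu Q^{x-1}\mathbf 1}. \tag{1}
$$

A contract with a fixed term uses an initial segment of these sequences, a point we return to in Section 4.

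Two bands $a$ and $b$ may have different parameters, as is natural when they pay different interest rates. They *share a matrix* if they have the same $(Q,r,s)$ and differ only in $\mu$.

Throughout, fix monthly default and prepayment levels $\lambda,\pi>0$ with $\rho=1-\lambda-\pi>0$. For $0<\varepsilon<\min(\lambda,\pi)$, call a band *$\varepsilon$-level* if $|r_k-\lambda|\le\varepsilon$ and $|s_k-\pi|\le\varepsilon$ in every state. By (1), its CSH rates are within $\varepsilon$ of $\lambda$ and $\pi$ at every age.

### 2.2 Confirmation Lengths

The *confirmation length* $L_D(d,d')$ is the least positive integer $L$ with the following property. Whenever two bands with at most $d$ and $d'$ states have equal default CSH rates at $L$ consecutive ages, these rates are equal at all later ages.

We define $L_{DP}(d,d')$ in the same way, except that both CSH rates must be equal at the $L$ ages. We define $L_C(d)$ as we did $L_D(d,d)$, but for bands that share a matrix.

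## 3. Temporary Credit Risk Convergence

This section describes the results and the ideas behind them. Appendix A gives formal statements, and Internet Appendix B gives the proofs.

### 3.1 Main Results

Proposition 1 shows that $L_{DP}(d,d')=d+d'-1$ and that

$$
(\sqrt d-14)^4\le L_D(d,d)\le d^2\qquad(d\ge225).
$$

Because $L_D\ge L_{DP}$, two months are already too few when each band has two states. Table 1 shows how the two lengths separate as $d$ grows.

**Table 1: Months of Agreement Needed.** The lower bounds use Proposition 2(iii) in the first row and Proposition 2(i) in the others.

| States $d$ | Both hazards, exact | Default only, at least | Default only, at most | Moduli used |
|---|---|---|---|---|
| 17 | 33 | 72 | 289 | 8, 9 |
| 24 | 47 | 210 | 576 | 2, 7, 3, 5 |
| 48 | 95 | 1,260 | 2,304 | 5, 7, 4, 9 |
| 168 | 335 | 20,592 | 28,224 | 11, 13, 9, 16 |

The lower bound applies to any rule based on the default curves. Take one of our examples whose run starts at age 1, and replace band $a$ by a copy of band $b$. The new pair agrees forever, and it has the same two default curves as the old pair throughout the run. No function of those curves can tell the pairs apart.

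The same lengths govern large-sample inference. Lemma 1 considers a rule that compares the LPY estimates with a shrinking tolerance. The rule is consistent for every pair of bands exactly when its run is at least the confirmation length.

### 3.2 The Construction

With a single way to exit, equal hazards force equal conditional survival probabilities, and the comparison is linear. With prepayment, the numerator and denominator in (1) can both differ between bands while their ratio agrees. We must therefore keep a $2\times2$ determinant at zero.

We will build bands with $\lambda^{01}=\lambda F/S$, where the sequences $F$ and $S$ are close to one. A periodic term in $F$ or $S$ costs as many states as its period. Let $p,q$ be coprime, fix an integer $t$, and put

$$A(x)=\mathbf 1\{p\mid x-t\},\qquad B(x)=\mathbf 1\{q\mid x-t\}.$$

For a small $y>0$, a first attempt is

$$
F_a=1+yA,\quad S_a=1,\qquad F_b=1+yA+yB,\quad S_b=1+yB. \tag{2}
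$$

Then $F_aS_b-F_bS_a=y^2AB$, which is nonzero only once every $pq$ months. Band $b$ carries both cycles, however. We thus need $p+q\le d$, and the run is at most about $d^2/4$.

To reach $d^2$, each band must spend nearly all its states on its own cycle and imitate the other cycle cheaply. Write $p=c_1c_2$ and $q=c_3c_4$ with pairwise coprime factors. Put $e_k(x)=\mathbf 1\{c_k\mid x-t\}$, $i=e_1+e_2$, and $j=e_3+e_4$. Then

$$
i^2=i+2A,\qquad j^2=j+2B. \tag{3}
$$

The sequence $i$ costs only $c_1+c_2$ states, yet its square contains the long cycle $A$. The determinant can do the squaring. With $G=(1+y)(1+2yi)$ and $H=(1+y)(1+4y)$, set

$$
\begin{aligned}
F_a&=(1+4y)\{1+y+y(i-j)\}, & S_a&=H+2y^2A,\\
F_b&=G-2y^2B, & S_b&=(1+y)\{1+y(i+j)\}.
\end{aligned} \tag{4}
$$

We will verify that

$$
F_aS_b-F_bS_a=4y^4AB. \tag{5}
$$

Band $a$ now needs $p+c_3+c_4$ states, and band $b$ needs $q+c_1+c_2$. Taking all four factors near $\sqrt d$ gives a run of nearly $d^2$ months.

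### 3.3 Sensitivity Analysis

Several natural restrictions leave the bound $d^2-O(d^{3/2})$ intact. The bands may be taken $\varepsilon$-level for any $\varepsilon$. Their default curves never cross, since the right side of (5) is nonnegative. The chains need not be periodic either. Identity (5) remains true when $y$ decays with age, and this lets us make every migration probability positive (Proposition 2(ii)). Requiring a shared matrix affects the constant, which then lies between $1/4$ and $1/2$, but the order is still $d^2$.

The gaps in these examples are small and last one month at a time. In Proposition 2(i) the gap is bounded below independently of $d$, while in Proposition 2(ii) it decays with age.

Proposition 3 gives up a constant factor in the length of the run to obtain a lasting gap. Both bands contain a group of borrowers whose default risk is periodically elevated. In band $b$, variation in prepayment periodically raises the share of a safe group. For a long time the two episodes never overlap, so the default hazards agree exactly. Eventually the random timing of each episode spreads out, and the safe group dilutes the default risk of band $b$ in every month.

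One restriction does shorten the run. If the benchmark band has a constant default hazard, that hazard can be represented with one state. Proposition 1 then gives $L_D(1,d)=d$.

## 4. Financial Implications

### 4.1 Lender Perspective

For a given balance, payment, and recovery, the one-month risk-adjusted return of LPY is an affine function of the default CSH rate. A lender who offers the same contract to our two bands therefore has identical expected returns on them throughout the run.

The long-run risks may nevertheless be quite different. Take $\lambda=0.001$, $\pi=0.02$, and $\delta=0.016$ in Proposition 3. As the run lengthens, the ratio of the limiting default hazards approaches three.

LPY report little difference in prepayment across bands. Approximate agreement of that kind does not restore the linear bound, because our examples allow any positive tolerance.

### 4.2 Consumer Perspective

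A borrower's case for refinancing needs the agreement to last only until maturity. This does not remove the difficulty. Take $p=8$ and $q=9$ in Proposition 2(iii). For any chosen month of a 72-month contract, there are two bands sharing a 17-state matrix whose default hazards agree in every month but that one. In this class, no observed run of default agreement within the contract guarantees the next month.

Permanent convergence, for its part, cannot begin late in a small model. LPY estimate that subprime loans reach super-prime risk at age 48. By Proposition 4, a permanent equality that starts at that age requires at least 48 states in one of the bands. If each band is allowed 48 states, Table 1 shows that confirmation from default hazards takes at least 1,260 months.

None of this shows that the estimates of LPY are wrong. It shows that carrying them forward requires more than a finite-state Markov assumption and a somewhat longer run.

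## 5. Conclusion

For time-homogeneous bands with $d$ and $d'$ hidden states, leaving prepayment out of the comparison raises the confirmation length from $d+d'-1$ to asymptotically $dd'$. The estimator of LPY already supplies both CSH rates, so an analyst can check for agreement in both at no cost in data.

Two questions remain. For a shared matrix, our bounds differ by a factor of about two. Also, the matrices in our quadratic examples have complex eigenvalues and are far from diagonal. We do not know whether a quadratic run is possible when borrowers change state rarely or not at all.

# Appendix

## A. Formal Statements

All bands are as defined in Section 2.1.

**Proposition 1** (*Confirmation Lengths*).

1. For all $d,d'\ge1$, $L_D(d,d')\le dd'$. For $d\ge225$, $L_D(d,d)\ge(\sqrt d-14)^4$. Moreover,
$$\frac{L_D(d,d')}{dd'}\to1\quad\text{as }\max(d,d')\to\infty .$$
2. For $d\ge3$, $\;d(d-2)/4\le L_C(d)\le d(d-1)/2$.
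3. For all $d,d'\ge1$, $\;L_{DP}(d,d')=d+d'-1$.

The bound $(\sqrt d-14)^4$ continues to hold for $\varepsilon$-level bands whose matrices $Q$ have only positive entries.

**Proposition 2** (*Temporary Convergence*). Let $0<\varepsilon<\min(\lambda,\pi)$, let $p,q$ be coprime positive integers, and let $t$ be an integer. There are $\varepsilon$-level bands such that $\lambda_a^{01}(x)\ge\lambda_b^{01}(x)$ for all $x$, with strict inequality exactly when $x\equiv t\pmod{pq}$. They may be chosen in any one of the following forms. In (i) and (ii), $p=c_1c_2$ and $q=c_3c_4$ with $c_1,\ldots,c_4$ pairwise coprime.

- (i) The bands have $p+c_3+c_4$ and $q+c_1+c_2$ states, and every nonzero gap is at least $\lambda(\varepsilon/240)^4$.
- (ii) The bands have at most $p+1+2\sum_kc_k$ and $q+1+2\sum_kc_k$ states, and all entries of $Q_a$ and $Q_b$ are positive.
- (iii) The bands share a matrix with $p+q$ states.
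- (iv) The bands have $p$ and $p+q$ states.

**Proposition 3** (*Lasting Separation*). Let $\delta,\eta\in(0,\pi)$, and let $h\ge2$ be an integer. There are two bands sharing a matrix with $8h+2$ states such that:

1. $\lambda\le\lambda_b^{01}(x)\le\lambda_a^{01}(x)\le\lambda+\delta/2$ for all $x$.
2. For $1\le x\le4h^2$, $\;\lambda_a^{01}(x)=\lambda_b^{01}(x)$ and $|\lambda_a^{02}(x)-\lambda_b^{02}(x)|\le\eta$.
3. As $x\to\infty$, the two default hazards have distinct limits. As $h\to\infty$ with $\delta,\eta$ fixed, these limits tend to $\lambda+\delta/8$ and $\lambda$.

**Proposition 4** (*Age of Permanent Convergence*). If two bands with at most $d$ and $d'$ states have equal default CSH rates at all sufficiently large ages, then these rates are equal for all $x\ge\max(d,d')$.

For the last statement, suppose that $n$ loans from each band are sampled as in LPY. That is, a loan is observed if $X\ge Y$, where the entry age $Y$ is independent of $(X,Z)$, and it is censored a fixed time after entry. The estimator $\hat\lambda^{0i}(x)$ is the fraction of loans at risk at age $x$ that end then by cause $i$. Proposition 1 of LPY shows that $\sqrt n\{\hat\lambda^{0i}(x)-\lambda^{0i}(x)\}$ has a normal limit at each age with positive at-risk probability.

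**Lemma 1** (*Large-Sample Rule*). Suppose the ages $t,\ldots,t+L-1$ have positive at-risk probability in both bands. Consider the rule that declares the default hazards equal from age $t$ onward when
$$|\hat\lambda_a^{01}(x)-\hat\lambda_b^{01}(x)|\le n^{-1/3}$$
at each of these ages. Its error probability tends to zero, for every $t$ and every pair of bands with at most $d$ and $d'$ states, if and only if $L\ge L_D(d,d')$.

*Proofs.* See Internet Appendix B.

# Internet Appendix

## B. Proofs: Section 3

We first show how to turn a pair of sequences into a band. A *representation* of $(F,S)$ consists of a stochastic matrix $P$, a nonzero nonnegative row vector $m$, and positive column vectors $f,w$ such that

$$F(x)=mP^{x-1}f,\qquad S(x)=mP^{x-1}w\qquad(x\ge1).$$

**Lemma 2** (*From Sequences to Bands*). Given a representation, define

$$
\mu_k=\frac{m_kw_k}{mw},\qquad Q_{kl}=\rho P_{kl}\frac{w_l}{w_k},\qquad r_k=\lambda\frac{f_k}{w_k},\qquad s=\mathbf 1-r-Q\mathbf 1 .
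$$

If $s\ge0$, this is a band with

$$\lambda^{01}(x)=\lambda\frac{F(x)}{S(x)},\qquad \Pr(X\ge x)=\rho^{x-1}\frac{S(x)}{S(1)}.$$

If all entries of $f$ and $w$ are within $\varepsilon/4$ of one, then $s\ge0$ and the band is $\varepsilon$-level.

*Proof.* With $W=\operatorname{diag}(w)$, we have $Q=\rho W^{-1}PW$. Hence $\mu Q^{x-1}=\rho^{x-1}mP^{x-1}W/(mw)$. Multiplying by $\mathbf 1$ and by $r$ gives the two formulas. Next,

$$
s_k-\pi=\lambda\Big(1-\frac{f_k}{w_k}\Big)+\rho\Big(1-\frac{(Pw)_k}{w_k}\Big). \tag{6}
$$

A ratio of two numbers within $\varepsilon/4$ of one is within $\varepsilon$ of one. Since $\lambda+\rho<1$, we obtain $|r_k-\lambda|\le\varepsilon$ and $|s_k-\pi|\le\varepsilon<\pi$. ∎

Let $C_c$ be the permutation matrix of $k\mapsto k+1$ on $\mathbb Z/c\mathbb Z$. A chain with this matrix that starts in state 1 is in state $x\bmod c$ at age $x$. Suppose that

$$F=1+\sum_{k=1}^{\ell}\phi_k,\qquad S=1+\sum_{k=1}^{\ell}\psi_k,$$

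where $\phi_k$ and $\psi_k$ have period $n_k$ and are less than $1/\ell$ in absolute value. Let $P$ be the direct sum of the $C_{n_k}$, and put mass $1/\ell$ on state 1 of each cycle. On the $k$th cycle, take $f=1+\ell\phi_k$ and $w=1+\ell\psi_k$. This is the *cycle representation* of $(F,S)$. It has $\sum_kn_k$ states.

The next lemma is a version of the embedding of Turakainen (1969).

**Lemma 3** (*Positive Representation*). Fix $n\ge0$, a row vector $\xi\in\mathbb R^n$, and $\varepsilon\in(0,1)$. Let $N$ be a real $n\times n$ matrix, let $\phi,\psi\in\mathbb R^n$, and let $\phi_0\in\mathbb R$. If $N$, $\phi$, $\psi$, and $\phi_0-1$ are sufficiently small, then

$$F(x)=\phi_0+\xi N^{x-1}\phi,\qquad S(x)=1+\xi N^{x-1}\psi$$

have a representation on $n+1$ states in which $P$ is positive and all entries of $f,w$ are within $\varepsilon/4$ of one.

*Proof.* Let $\nu$ be the uniform distribution on $\{0,\ldots,n\}$. For $0\le k\le n$ and $1\le l\le n$, put

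$$J_{lk}=\mathbf 1\{k=l\}-\mathbf 1\{k=0\},\qquad K_{kl}=\mathbf 1\{k=l\}-\frac1{n+1}.$$

Then $J\mathbf 1=0$, $\nu K=0$, and $JK=I$. The matrix $P=\mathbf 1\nu+KNJ$ has row sums one, and it is positive for small $N$. It satisfies $\nu P=\nu$ and $JP=NJ$.

Choose $\tau>0$, depending only on $n$ and $\xi$, such that $m=\nu+\tau\xi J\ge0$. Then $mP^{x-1}=\nu+\tau\xi N^{x-1}J$. The vectors $f=\phi_0\mathbf 1+\tau^{-1}K\phi$ and $w=\mathbf 1+\tau^{-1}K\psi$ have the required properties. ∎

### Proof of Proposition 2

We begin with (5). Expanding and then using (3),

$$
\begin{aligned}
\{1+y(i+j)\}\{1+y+y(i-j)\}&=1+y+2yi+y^2(i+j+i^2-j^2)\\
&=G+2y^2(A-B).
\end{aligned}
$$

Therefore,

$$F_aS_b=GH+2y^2H(A-B).$$

If $A=1$, then $i=2$ and $G=H$. Thus $AG=AH$, and

$$F_bS_a=GH+2y^2H(A-B)-4y^4AB.$$

Subtracting proves (5). The calculation is pointwise in $x$, so $y$ may depend on $x$. We also record the expanded form of (4):

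$$
\begin{aligned}
F_a&=1+y(5+i-j)+4y^2(1+i-j), & S_a&=1+5y+y^2(4+2A),\\
F_b&=1+y(1+2i)+2y^2(i-B), & S_b&=1+y(1+i+j)+y^2(i+j).
\end{aligned} \tag{7}
$$

*Form (i).* Take $y=\varepsilon/240$. The sequences $i$ and $A$ have period $p$, and $j=e_3+e_4$. By (7), each of $F_a-1$ and $S_a-1$ is a sum of three terms with periods $p,c_3,c_4$. Each term is at most $20y$ in absolute value. The same holds for band $b$ with periods $q,c_1,c_2$.

In the cycle representations, $f$ and $w$ are therefore within $60y=\varepsilon/4$ of one. Lemma 2 gives $\varepsilon$-level bands of the stated sizes, and (5) gives

$$
\lambda_a^{01}-\lambda_b^{01}=\frac{4\lambda y^4AB}{S_aS_b}. \tag{8}
$$

Here $AB=\mathbf 1\{pq\mid x-t\}$ and $0<S_a,S_b\le2$. The claim follows.

*Form (ii).* Take $y=\theta^x$ with $\theta>0$. Let $g$ be a sequence of period $c$, regarded as a vector on $\mathbb Z/c\mathbb Z$, and let $u$ be the unit row vector at state 1. For $k=1,2$,

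$$y^kg(x)=u(\theta^kC_c)^{x-1}(\theta^kg).$$

By (7), $(F_a,S_a)$ thus has the form in Lemma 3, with $\phi_0=1$ and

$$N=\theta(C_{c_1}\oplus C_{c_2}\oplus C_{c_3}\oplus C_{c_4})\ \oplus\ \theta^2(C_p\oplus C_{c_3}\oplus C_{c_4}).$$

For $(F_b,S_b)$, replace the last three cycles by $C_q,C_{c_1},C_{c_2}$. In both cases $\xi$ does not depend on $\theta$, while $N,\phi,\psi\to0$ as $\theta\to0$.

For small $\theta$, Lemmas 3 and 2 give $\varepsilon$-level bands with positive matrices and at most the stated numbers of states. Equation (8) again applies.

*Form (iv).* Use the cycle representations of (2) with $y=\varepsilon/8$. By Lemma 2, the gap is $\lambda y^2AB/S_b$.

*Form (iii).* Keep the representation of band $b$ from form (iv). It has $f=1+2yA$ and $w=1$ on the $p$-cycle, and $f=w=1+2yB$ on the $q$-cycle. For band $a$, use the same $P,f,w$. Put mass $1/2$ on state 1 of the $p$-cycle and mass $1/\{2(q+2y)\}$ on every state of the $q$-cycle.

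The $q$-cycle then contributes $1/2$ to both $F_a$ and $S_a$ at every age, so (2) holds. In Lemma 2, $(Q,r,s)$ does not depend on $m$. Hence the bands share a matrix. ∎

### Proof of Proposition 1

*Upper bounds in parts 1 and 2.* By (1), the default hazards agree at age $x$ exactly when

$$
D(x)=(\mu_a\otimes\mu_b)(Q_a\otimes Q_b)^{x-1}(r_a\otimes\mathbf 1-\mathbf 1\otimes r_b) \tag{9}
$$

is zero. By the Cayley–Hamilton theorem, $D$ satisfies a monic linear recurrence of order at most $dd'$. Thus $dd'$ consecutive zeros force all later terms to vanish.

For a shared matrix, $r\otimes\mathbf 1-\mathbf 1\otimes r$ is an antisymmetric tensor. Such tensors form a $Q\otimes Q$-invariant space of dimension at most $d(d-1)/2$. The same argument applies on that space.

*Lower bounds in part 1.* Each example in Proposition 2 has $pq-1$ consecutive agreements followed by a disagreement. The corresponding confirmation length is therefore at least $pq$.

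For $d\ge225$, let $k\ge1$ be the largest integer with $6k+9\le\sqrt d$. Take

$$(c_1,c_2,c_3,c_4)=(6k+1,\ 6k+2,\ 6k+3,\ 6k+5).$$

A prime dividing two of these numbers must be 2 or 3, and each of those primes divides only one of them. So they are pairwise coprime. In form (ii), each band has at most

$$(6k+5)^2+8(6k+5)+1\le(6k+9)^2\le d$$

states. By the choice of $k$, we have $6k+1>\sqrt d-14$. Hence $pq>(\sqrt d-14)^4$. This also proves the final sentence of the proposition.

For the limit, assume by symmetry that $d\le d'$, and let $d'\to\infty$.

Case 1: $d\le(d')^{3/4}$. Use form (iv) with $p=d$. Let $q$ be the largest integer at most $d'-d$ with $q\equiv1\pmod d$. Then

$$pq\ge d(d'-2d)\ge dd'\{1-2(d')^{-1/4}\}.$$

Case 2: $d>(d')^{3/4}$. Fix $\sigma\in(0,1/2)$. By the prime number theorem, for large $d'$ there are four distinct primes with

$$c_1,c_2\in\big[(1-2\sigma)\sqrt d,\ (1-\sigma)\sqrt d\,\big],\qquad c_3,c_4\in\big[(1-2\sigma)\sqrt{d'},\ (1-\sigma)\sqrt{d'}\,\big].$$

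Form (i) uses at most $(1-\sigma)^2d+2\sqrt{d'}$ and $(1-\sigma)^2d'+2\sqrt{d'}$ states. Since $\sqrt{d'}<d^{2/3}$, these counts are at most $d$ and $d'$ for large $d'$. Also, $pq\ge(1-2\sigma)^4dd'$. As $\sigma$ is arbitrary, the two cases prove the limit.

*Lower bound in part 2.* Use form (iii) with $p=\lfloor(d-1)/2\rfloor$ and $q=p+1$.

*Upper bound in part 3.* Let $L=d+d'-1$, and suppose both CSH rates agree at ages $t,\ldots,t+L-1$. For each band and $n\ge0$, put

$$u(n)=\Pr(X\ge t+n\mid X\ge t),\qquad v(n)=\Pr(X=t+n,Z=1\mid X\ge t).$$

Both sequences are annihilated by the characteristic polynomial $\chi$ of that band's $Q$, acting through the shift. By assumption, $u_a(n)=u_b(n)$ for $0\le n\le L$, and $v_a(n)=v_b(n)$ for $0\le n<L$.

The polynomial $\chi_a\chi_b$ has degree at most $L+1$ and annihilates $u_a-u_b$. Hence $u_a=u_b$ identically. This nonzero sequence is annihilated by both $\chi_a$ and $\chi_b$, so by Bézout's identity they are not coprime. Their least common multiple therefore has degree at most $L$. It annihilates $v_a-v_b$, so $v_a=v_b$ identically. Both CSH rates thus agree from age $t$ onward.

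*Lower bound in part 3.* Let $k=d+d'-2$. The case $k=0$ is trivial. Otherwise, take $z_0=1$ and distinct small positive numbers $z_1,\ldots,z_k$. Put $\gamma_l=\prod_{l'\ne l}(z_l-z_{l'})^{-1}$. By Lagrange interpolation,

$$\sum_{l=0}^k\gamma_lz_l^{x-1}=\begin{cases}0,&1\le x\le k,\\ 1,&x=k+1.\end{cases}$$

Set $S_a=S_b=1$ and

$$F_a(x)=1+y\sum_{l=0}^{d-1}\gamma_lz_l^{x-1},\qquad F_b(x)=1-y\sum_{l=d}^{k}\gamma_lz_l^{x-1}.$$

Apply Lemma 3 with $N$ diagonal and $\xi$ a vector of ones. Choose first $z_1,\ldots,z_k$ and then $y>0$ sufficiently small. Lemma 2 gives bands with $d$ and $d'$ states, each with all-cause hazard $1-\rho$ at every age.

Their default hazards agree at ages $1,\ldots,k$, and hence so do their prepayment hazards. The default hazards differ at age $k+1$. ∎

### Proof of Proposition 3

A *ring of size $c$* is the Markov chain on $\{0,\ldots,c-1\}$ that moves from $k$ to $k+1\bmod c$, with one exception. From $c-2$, it moves to $c-1$ or to $0$, each with probability $1/2$. A lap from 0 to 0 takes $c$ or $c-1$ steps, so the chain is irreducible and aperiodic. Each state $k\le c-2$ is visited once per lap and has stationary probability $1/(c-1/2)$.

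Let $P$ be the direct sum of a ring of size $4h+1$, a ring of size $4h$, and one state $*$ with $P_{**}=1$. This gives $8h+2$ states. In the first ring, let $E=\{0,\ldots,h-1\}$. On the second ring, define

$$T_k=\max\{0,\ \min(k-3h+1,\ 4h-1-k)\}.$$

The function $T$ is positive exactly on $\{3h,\ldots,4h-2\}$. It changes by at most one in any transition, and its values sum to $\lfloor h^2/4\rfloor$.

Take $w=1+\eta T$ on the second ring and $w=1$ elsewhere. Take $f=w+(\delta/\lambda)\mathbf 1_E$. By (6), $s_k=\pi-\delta$ on $E$, $|s_k-\pi|\le\eta$ on the second ring, and $s_k=\pi$ elsewhere. Hence $s\ge0$, and Lemma 2 applies.

Let $m_a$ put unit mass on state 0 of the first ring and on $*$. Let $m_b$ put unit mass on state 0 of each ring. For the rings started at 0, let $\alpha(x)$ be the probability that the first is in $E$ after $x-1$ steps. Let $\beta(x)$ be the expected value of $\eta T$ in the second after $x-1$ steps. Then $S_a=2$ and $S_b=2+\beta$, so

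$$
\lambda_a^{01}(x)=\lambda+\frac{\delta\,\alpha(x)}2,\qquad
\lambda_b^{01}(x)=\lambda+\frac{\delta\,\alpha(x)}{2+\beta(x)}. \tag{10}
$$

This proves part 1.

For part 2, let $n=x-1<4h^2$, and number the laps $l=0,1,\ldots$.

- In the first ring, lap $l$ starts at a time in $[4hl,\,4hl+l]$. So $\alpha(x)>0$ requires $4hl\le n\le4hl+l+h-1$ for some $l$. Necessarily $l\le h-1$, and thus $n\bmod 4h\le2h-2$.
- In the second ring, lap $l$ starts at a time in $[4hl-l,\,4hl]$. So $\beta(x)>0$ requires $4hl-l+3h\le n\le4hl+4h-2$ for some $l$. Again $l\le h-1$, and thus $n\bmod4h\ge2h+1$.

These conditions are incompatible. Hence $\alpha(x)\beta(x)=0$, and the hazards in (10) agree.

The exit probability in state $k$ is $1-\rho(Pw)_k/w_k$. It is within $\eta$ of $1-\rho$ on the second ring and equals $1-\rho$ elsewhere. Band $a$ never enters the second ring, so the two all-cause hazards differ by at most $\eta$. Where the default hazards agree, the prepayment hazards therefore differ by at most $\eta$.

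For part 3, the convergence theorem for finite Markov chains gives

$$\alpha(x)\to\frac{h}{4h+1/2}>0,\qquad \beta(x)\to\frac{\eta\lfloor h^2/4\rfloor}{4h-1/2}>0 .$$

As $h\to\infty$, these limits tend to $1/4$ and to infinity. Substituting in (10) completes the proof. ∎

### Proof of Proposition 4

Survival probabilities are positive, so neither $Q_a$ nor $Q_b$ is nilpotent. Their Jordan blocks at zero thus have sizes at most $d-1$ and $d'-1$. For $x\ge\max(d,d')$, these blocks contribute nothing to $Q_a^{x-1}$ or $Q_b^{x-1}$.

On that range, $D(x)$ in (9) is a sum of polynomials in $x$ times powers of nonzero numbers. It therefore satisfies a linear recurrence with nonzero constant coefficient, which can be run backward. If $D$ vanishes eventually, it vanishes on the whole range. ∎

### Proof of Lemma 1

Each estimation error is $O_p(n^{-1/2})$. The probability of a declaration therefore tends to one if the default hazards agree at all $L$ ages, and to zero otherwise. The error probability vanishes for every $t$ and every pair exactly when agreement at $L$ consecutive ages always implies agreement thereafter. By definition, this means $L\ge L_D(d,d')$. ∎
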